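# Generalized Quasi-Variational Inequalities and the Fine Topology of a Convex Set

Claude

*Autonomous unpublished manuscript*

An existence theorem of Ding and Tan for generalized quasi-variational inequalities is shown to fail, even for a Lipschitz constraint map and a monotone operator in $\mathbb R^3$. Two minimax inequalities with moving constraints are established. One of them yields a correct theorem on any convex subset of a locally convex Hausdorff space, for quasimonotone operators that are lower semi-continuous along line segments. The only added hypothesis is that the compact constraint map be lower semi-continuous, at its fixed points, for the topology generated by the finite lower semi-continuous convex functions. On a closed convex subset of a Banach space, ordinary continuity of the compact constraint map always suffices if and only if the radial cone at each non-extreme point is the sum of a closed subspace and a finitely generated cone.

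## 1. Introduction

All vector spaces below are real; the complex case follows by taking real parts. We write $2^Y$ for the collection of nonempty subsets of $Y$. Fix a topological vector space $E$, a nonempty convex set $X\subset E$, a vector space $F$, and a bilinear functional $\langle\ ,\ \rangle:F\times E\to\mathbb R$ such that each $\langle f,\cdot\rangle$ is continuous on $X$. Let $\Gamma(X)$ be the set of real-valued lower semi-continuous convex functions on $X$. Given $T:X\to2^F$, $h\in\Gamma(X)$, and $A\subset X$, we say that $y$ *solves $(T,h)$ on $A$* if

(i) $y\in A$ and

(ii) $\sup_{w\in T(y)}\langle w,y-x\rangle\le h(x)-h(y)$ for all $x\in A$.

For $S:X\to2^X$, the generalized quasi-variational inequality asks for a point $\hat y$ that solves $(T,h)$ on $S(\hat y)$. We call $S$ a *compact constraint map* if it is upper semi-continuous and its values are closed convex subsets of one compact set $C\subset X$.

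Ding and Tan [10, Theorem 6] assert that $\hat y$ exists whenever $E$ is locally convex Hausdorff, $S$ is a compact constraint map, and $T$ is of monotone type and lower semi-continuous along line segments. This would remove the principal restrictions in the theorems of Shih and Tan [19]. The assertion is false, however, and assuming $S$ continuous does not repair it (Examples 1 and 2). The closest later results require constraint sets with interior points, a joint semi-continuity condition, or a bounded operator defined on the whole space [1, 2, 7, 8, 15].

We first prove two minimax inequalities with moving constraints, one of which contains [10, Theorem 1]. We then determine exactly when the limiting step in the argument of Ding and Tan is valid (Theorem 3). Our main results are Theorems 4 and 6. Theorem 4 obtains their conclusion, with a weaker monotonicity assumption and no further continuity of $T$ or $h$, when $S$ is *finely* lower semi-continuous at its fixed points. Theorem 6 characterizes the closed convex subsets of Banach spaces on which their assertion holds for all continuous compact constraint maps.

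## 2. Preliminaries

The sets $\{x\in X:g(x)<0\}$, $g\in\Gamma(X)$, form a base for a topology on $X$, which we call the *fine topology*. On a polytope in $\mathbb R^n$ it is the usual topology [12]. On a norm-open convex subset of a Banach space it is the norm topology, whether $E$ carries the norm or the weak topology. Topological terms without the word "fine" refer to the given topology.

For $S:X\to2^X$, let $S_*(y)$ consist of those $x\in X$ such that each fine neighborhood of $x$ meets $S(z)$ for all $z$ in some neighborhood of $y$. We say that $S$ is *finely lower semi-continuous at $y$* if $S(y)\subset S_*(y)$.

**Lemma 1.** *Let $B$ be a closed convex subset of $X$ and $x\in B$. Suppose that for each $x'\in X$ there is $t>0$ with $x+t(x'-x)\in B$. Then $B$ is a fine neighborhood of $x$.*

*Proof.* Let $\bar B$ be the closure of $B$ in $E$. The gauge $p$ of $\bar B-x$ is sublinear, lower semi-continuous, and finite on $X-x$. Thus $g=p(\cdot-x)-1$ belongs to $\Gamma(X)$, $g(x)=-1$, and $\{g<0\}\subset\bar B\cap X=B$. ∎

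Two extended real-valued functions $\phi,\psi$ on $X\times X$ will be called *admissible* if:

(A1) each $\phi(x,\cdot)$ is lower semi-continuous on compact subsets of $X$;

(A2) if $\phi(x,y)>0$ and $x'\in X$, then $\phi(x+t(x'-x),y)>0$ for all small $t>0$;

(A3) each $\psi(\cdot,y)$ is concave and upper semi-continuous with values in $[-\infty,\infty)$, and $\phi(x,y)>0$ implies $\psi(x,y)>0$.

These conditions treat the variables separately. The next lemma draws a joint conclusion from them. It is related to the proof of local boundedness of monotone operators by means of convex functions [6].

**Lemma 2.** *Let $\phi,\psi$ be admissible, $C\subset X$ be compact, $y\in C$, and $\phi(x,y)>0$. Then there are an open neighborhood $U$ of $y$ in $X$ and a closed convex subset $B$ of $X$ such that $B$ is a fine neighborhood of $x$ and $\psi>0$ on $B\times(U\cap C)$.*

*Proof.* By (A1) and the regularity of $E$, choose $U$ so that $\phi(x,\cdot)>0$ on the compact set $N=C\cap\bar U$. Put
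$$B=\{x'\in X:\psi(x',z)\ge\tfrac12\psi(x,z)\text{ for all }z\in N\}.$$
By (A3), $B$ is closed and convex, $x\in B$, and $\psi>0$ on $B\times N$.

Fix $x'\in X$ and write $x_t=x+t(x'-x)$. The sets $\{z\in N:\phi(x_t,z)>0\}$, $0<t\le1$, are open in $N$ by (A1) and cover $N$ by (A2). Take a finite subcover, and let $s$ be the least of its parameters. For each $z\in N$, the concave function $\psi(\cdot,z)$ is positive at $x$ and at some $x_t$ with $t\ge s$, hence at $x_s$. Therefore $\psi(x_{s/2},z)\ge\frac12\psi(x,z)$. So $x_{s/2}\in B$, and Lemma 1 applies. ∎

By a *pair* $(T,h)$ we always mean that $h\in\Gamma(X)$ and that $T:X\to2^F$ is lower semi-continuous along line segments in $X$, with $F$ carrying the weak topology $\sigma\langle F,E\rangle$. Put
$$\phi_T(x,y)=\sup_{u\in T(x)}\langle u,y-x\rangle+h(y)-h(x),$$
$$\psi_T(x,y)=\inf_{w\in T(y)}\langle w,y-x\rangle+h(y)-h(x)=-\phi_T(y,x).$$
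The pair is *pseudomonotone* if $\phi_T(x,y)>0$ implies $\psi_T(x,y)>0$. This is the hypothesis of [10, Theorem 6], and it holds if $T$ is monotone. The pair is *quasimonotone* if $\phi_T(x,y)>0$ implies $\psi_T(x,y)\ge0$. Part (ii) below is the local form of [10, Lemma 3].

**Lemma 3.** *Let $(T,h)$ be a pair.*

(i) *$\phi_T$ satisfies (A1) and (A2), and each $\psi_T(\cdot,y)$ is concave and upper semi-continuous with values in $[-\infty,\infty)$.*

(ii) *If $\phi_T(y+t(x-y),y)\le0$ for all small $t>0$, then $\sup_{w\in T(y)}\langle w,y-x\rangle\le h(x)-h(y)$.*

*Proof.* (i) The function $\phi_T(x,\cdot)$ is a supremum of a nonempty family in $\Gamma(X)$. This gives everything except (A2). Suppose $u\in T(x)$ and $\delta=\langle u,y-x\rangle+h(y)-h(x)>0$, and let $x_t=x+t(x'-x)$. For small $t>0$ there is $u_t\in T(x_t)$ with $|\langle u_t-u,y-x\rangle|<\delta/2$ and $|\langle u_t-u,x'-x\rangle|<1$. By the convexity of $h$,
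$$\phi_T(x_t,y)\ge\delta/2-t\,[\langle u,x'-x\rangle+1+h(x')-h(x)],$$
which is positive for small $t$.

(ii) Let $y_t=y+t(x-y)$. For small $t>0$ and $u\in T(y_t)$,
$$t\langle u,y-x\rangle\le h(y_t)-h(y)\le t[h(x)-h(y)].$$
Thus $T(y_t)$ misses the open set $\{f:\langle f,y-x\rangle>h(x)-h(y)\}$. By lower semi-continuity, so does $T(y)$. ∎

We shall also need two facts about cones. If $v_1,\dots,v_k$ lie in a normed space, there is a constant $\kappa$ such that every $v$ in the convex cone they generate can be written as
$$v=\sum t_iv_i,\qquad t_i\ge0,\qquad\sum t_i\le\kappa\|v\|.\tag{$*$}$$
Indeed, by Carathéodory's theorem one may use a linearly independent subfamily. The second fact is classical (cf. [16]), and we include a proof.

**Lemma 4.** *Let $P$ be a closed convex cone in a finite-dimensional space. If $P+\mathbb Rz$ is closed for every $z\in P$, then $P$ is finitely generated.*

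*Proof.* We use induction on the dimension of the space. If $P$ contains a line through $0$, the induction hypothesis applies in the quotient by this line and gives the result.

In general, let $0\ne z\in P$. The cone $P+\mathbb Rz$ contains a line. It also satisfies the hypothesis, since $P+\mathbb Rz+\mathbb Rz'=P+\mathbb R(z+z')$ for $z'\in P$. Hence it is finitely generated. As it is the cone generated by $P-z$, its generators may be written $d_i-z$ with $d_i\in P$. By $(*)$, the polytope $\operatorname{co}\{z,d_1,\dots,d_k\}$ is a neighborhood of $z$ in $P$. Finitely many such polytopes cover the unit vectors of $P$, and their vertices generate $P$. ∎

## 3. Two Minimax Inequalities

We use the following results of Ding and Tan [10, Theorem 1] and of Himmelberg [13, Theorem 2].

**Theorem A.** *Let $\phi,\psi$ be extended real-valued functions on $X\times X$. Assume that*

(a) *$\psi(y,y)\le0$ for all $y\in X$;*

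(b) *$\phi$ satisfies (A1);*

(c) *$\operatorname{co}\{x:\phi(x,y)>0\}\subset\{x:\psi(x,y)>0\}$ for all $y\in X$;*

(d) *there are nonempty compact sets $X_0,K\subset X$, with $X_0$ convex, such that $\phi(\cdot,y)$ is positive somewhere on $\operatorname{co}(X_0\cup\{y\})$ whenever $y\in X\setminus K$.*

*Then $\phi(\cdot,\hat y)\le0$ on $X$ for some $\hat y\in K$.*

**Theorem B.** *If $E$ is locally convex Hausdorff, every compact constraint map on $X$ has a fixed point.*

Our first inequality, like Theorem A, holds in any topological vector space.

**Theorem 1.** *Let $\phi,\psi$ satisfy (a)–(c), and let $S:X\to2^X$ have convex values. Let $X_0,K\subset X$ be nonempty compact sets, where $X_0$ is convex and meets every $S(y)$. Suppose*

(d′) *for each $y\in X\setminus K$, $\phi(\cdot,y)$ is positive somewhere on $\operatorname{co}((S(y)\cap X_0)\cup\{y\})$;*

(e) *for each $y\in K$ with $y\notin S(y)$, there is a continuous linear functional $\ell$ such that $\ell(z-x)>0$ for all $z$ in a neighborhood of $y$ in $X$ and all $x\in S(z)$.*

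*Then there is $\hat y\in K$ with $\hat y\in S(\hat y)$ which, for every compact convex $Y\subset X$, lies in the closure of*
$$M(Y)=\{y\in K:\phi(\cdot,y)\le0\text{ on }\operatorname{co}((S(y)\cap Y)\cup\{y\})\}.$$
*Moreover, $\phi(\cdot,\hat y)\le0$ on $S(\hat y)$ if, in addition, $\phi,\psi$ are admissible and*

(f) *whenever $y\in K$ and $x,y\in S(y)$, each fine neighborhood of $x$ contains a compact convex set that meets $S(z)$ for all $z\in K$ near $y$;*

(g) *$\psi(x,y)\le0$ whenever $\phi(\cdot,y)\le0$ on the segment $[x,y]$.*

*Proof.* Suppose the first assertion is false. By compactness, $K$ is covered by the interiors in $X$ of closed sets $A_1,\dots,A_n$ together with open sets $W_1,\dots,W_m$, where the inequality in (e) holds on $A_i$ with a functional $\ell_i$, and $W_j$ misses some $M(Y_j)$. Put
$$Y=\operatorname{co}(X_0\cup Y_1\cup\dots\cup Y_m),\qquad A_0=X\setminus\bigcup_{i=1}^n\operatorname{int}A_i.$$
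Then $Y$ is compact and convex, and $A_0$ misses $M(Y)$. Let $\phi_0=\phi$, $\psi_0=\psi$, and $\phi_i(x,y)=\psi_i(x,y)=\ell_i(y-x)$ for $i\ge1$. Define
$$\phi'(x,y)=\min\{\phi_i(x,y):y\in A_i\},\qquad\psi'(x,y)=\min\{\psi_i(x,y):y\in A_i\}.$$
These functions satisfy (a) and (c). They satisfy (b) because $A_0,\dots,A_n$ form a finite closed cover of $X$.

If $y\in A_0$, then (d′) or the relation $y\in K\setminus M(Y)$ gives a point $x=(1-t)y+ts$ with $s\in S(y)\cap Y$, $0\le t\le1$, and $\phi(x,y)>0$. Here $t>0$ by (a) and (c), so $\ell_i(y-x)>0$ whenever $y\in A_i$, $i\ge1$. Thus $\phi'(x,y)>0$. If $y\notin A_0$, then $\phi'(x,y)>0$ for any $x\in S(y)\cap X_0$. Hence, for every $y\in X$, $\phi'(\cdot,y)$ is positive somewhere on $\operatorname{co}(Y\cup\{y\})$. This contradicts Theorem A.

For the second assertion, suppose $x\in S(\hat y)$ and $\phi(x,\hat y)>0$. Take $U$ and $B$ from Lemma 2 with $C=K$, and a compact convex $Y\subset B$ from (f). By the first assertion there are $z\in U\cap M(Y)$ and $x'\in S(z)\cap Y$. Then $\psi(x',z)\le0$ by (g), contrary to the choice of $B$. ∎

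For $S\equiv X$, the first assertion with $Y=\{x\}$, $x\in X$, gives back Theorem A. For compact $X$ in a locally convex space, it is close to a theorem of Lassonde quoted in [8, Theorem 2.2].

The second inequality needs no compact convex set meeting all the values of $S$.

**Theorem 2.** *Let $E$ be locally convex Hausdorff, $S:X\to2^C$ be a compact constraint map, and $\phi,\psi$ be admissible. Then there is $\hat y\in S(\hat y)$ for which at least one of the following holds:*

(α) *$\psi(\hat y,z)>0$ for all $z$ in a neighborhood of $\hat y$ in $C$;*

(β) *$\phi(x,\hat y)\le0$ for all $x\in S_*(\hat y)$.*

*In particular, if $\psi(y,y)\le0$ for all $y$ and $S$ is finely lower semi-continuous at its fixed points, then $\phi(\cdot,\hat y)\le0$ on $S(\hat y)$.*

*Proof.* The graph of $S$ is closed, so its fixed point set $D\subset C$ is compact. By Theorem B it is nonempty. Assume that (β) fails at each $y\in D$. Lemma 2 and the definition of $S_*$ then give an open neighborhood $U_y$ of $y$ and a closed convex set $B_y\subset X$ such that
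$$\psi>0\text{ on }B_y\times(U_y\cap C),\qquad S(z)\cap B_y\ne\emptyset\text{ for all }z\in U_y.$$
Choose a continuous $\gamma_y:X\to[0,2]$ that equals $2$ at $y$ and vanishes off $U_y$. Finitely many of the sets $\{\gamma_y>1\}$ cover $D$. Index the corresponding objects by $1,\dots,n$, and put
$$\beta_i=\frac{\gamma_i}{\max\{1,\gamma_1+\dots+\gamma_n\}},\qquad\beta_0=1-\sum_{i=1}^n\beta_i.$$
Then $\beta_0\ge0$, and $\beta_0=0$ on $D$.

Let $S_0=S$. For $i\ge1$, let $S_i(z)=S(z)\cap B_i$ if $z\in U_i$, and $S_i(z)=S(z)$ otherwise. The graph of $S_i$ is closed, since it is obtained from that of $S$ by deleting the open set $U_i\times(C\setminus B_i)$. Define
$$G(z)=\sum_{i=0}^n\beta_i(z)S_i(z)\subset S(z).$$
The values of $G$ are nonempty and convex, and its graph is closed because $C^{n+1}$ is compact. Thus $G$ is a compact constraint map, and it has a fixed point $\hat y$.

Since $\hat y\in D$, we have $\beta_0(\hat y)=0$. Let $I=\{i:\beta_i(\hat y)>0\}$. Then $\hat y\in U:=\bigcap_{i\in I}U_i$, and $\hat y$ is a convex combination of points $x_i\in B_i$, $i\in I$. By concavity, $\psi(\hat y,z)>0$ for all $z\in U\cap C$. This is (α). ∎

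The gluing of local maps used above is familiar from the theory of discontinuous games [4]. The alternative between (α) and (β) is modelled on one found by Aussel and Hadjisavvas [3] for a fixed constraint set.

## 4. Generalized Variational Inequalities

The proof of [10, Theorem 6] takes for granted that a limit of solutions on the sets $S(z_\alpha)$, $z_\alpha\to z$, is a solution on $S(z)$. We now find the exact condition for this when the limit set is not a single point.

**Theorem 3.** *Let $E$ be locally convex Hausdorff, $C\subset X$ be compact, and $(A_\alpha)$ be a net of nonempty closed convex subsets of $C$. Let $A\subset C$ be a convex set with more than one point that contains every cluster point of every net $y_\alpha\in A_\alpha$. The following are equivalent:*

(i) *Each fine neighborhood of each point of $A$ meets $A_\alpha$ eventually.*

(ii) *For every pseudomonotone pair $(T,h)$, if $y_\alpha$ solves $(T,h)$ on $A_\alpha$ for all $\alpha$, then each cluster point of $(y_\alpha)$ solves $(T,h)$ on $A$.*

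(iii) *For every $h\in\Gamma(X)$, if $y_\alpha$ minimizes $h$ on $A_\alpha$ for all $\alpha$, then each cluster point of $(y_\alpha)$ minimizes $h$ on $A$.*

*Proof.* (i)⇒(ii). Let $y$ be a cluster point, and suppose $\phi_T(x,y)>0$ for some $x\in A$. Apply Lemma 2 to $\phi_T,\psi_T$. For some $\alpha$ we have $y_\alpha\in U$ and a point $x'\in A_\alpha\cap B$. Then $\psi_T(x',y_\alpha)>0$, although $y_\alpha$ is a solution on $A_\alpha$. Hence $\phi_T(\cdot,y)\le0$ on $A$, and Lemma 3(ii) applies.

(ii)⇒(iii). Take $T\equiv\{0\}$.

(iii)⇒(i). If (i) fails, some $g\in\Gamma(X)$ is negative at a point of $A$ and nonnegative on $A_\alpha$ for all $\alpha$ in a cofinal set $J$. Let $y_\alpha$ minimize $g$ on $A_\alpha$, and let $y$ be a cluster point of $(y_\alpha)_{\alpha\in J}$. By (iii), $g(y)<0$.

Choose $x'\in A\setminus\{y\}$ and a continuous linear functional $\ell$ with $\ell(x'-y)<0$, scaled so that $a=\frac12g(y)+\ell(\cdot-y)$ is negative on $C$. Let $h=\max\{g,a\}$. For $\alpha\in J$ we have $h=g$ on $A_\alpha$, so $y_\alpha$ minimizes $h$ there. Replacing the other $y_\alpha$ by minimizers of $h$, we see from (iii) that $y$ minimizes $h$ on $A$. But $h(y)=\frac12g(y)$, whereas both $g$ and $a$ are less than $\frac12g(y)$ at $y+t(x'-y)$ for small $t>0$. This is a contradiction. ∎

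When $X$ is a whole Banach space with its weak topology, (i) is the strong approximation condition of Mosco [17]. Infima of convex functions are also used to describe convergence of convex sets in the theory of the slice topology [5]. Here the data are defined only on $X$, which may have empty interior, so the appropriate topology depends on $X$.

## 5. Generalized Quasi-Variational Inequalities

We begin with the corrected and extended form of [10, Theorem 6].

**Theorem 4.** *Let $X$ be a nonempty convex subset of a locally convex Hausdorff space, $(T,h)$ be a quasimonotone pair, and $S:X\to2^C$ be a compact constraint map that is finely lower semi-continuous at its fixed points. Then there is $\hat y\in C$ such that*

(i) *$\hat y\in S(\hat y)$ and*

(ii) *$\sup_{w\in T(\hat y)}\langle w,\hat y-x\rangle\le h(x)-h(\hat y)$ for all $x\in S(\hat y)$.*

*Proof.* Let $\phi=\phi_T$. Let $\psi(x,y)=1$ if $\psi_T(x,y)\ge0$, and $\psi(x,y)=-\infty$ otherwise. By Lemma 3(i) and quasimonotonicity, $\phi,\psi$ are admissible. Take $\hat y$ from Theorem 2.

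In case (α), $\phi_T(z,\hat y)=-\psi_T(\hat y,z)\le0$ for all $z\in C$ near $\hat y$. In case (β), $\phi_T(z,\hat y)\le0$ for all $z\in S(\hat y)$. In either case, for each $x\in S(\hat y)$ we have $\phi_T(\hat y+t(x-\hat y),\hat y)\le0$ for all small $t>0$. Lemma 3(ii) completes the proof. ∎

There is a companion result in which the values of $S$ need not be compact.

**Theorem 5.** *Let $E$ be any topological vector space and $(T,h)$ be a pseudomonotone pair. Let $S$, $X_0$, $K$ be as in Theorem 1, satisfying (d′) with $\phi=\phi_T$, (e), and (f). Then some $\hat y\in K$ solves $(T,h)$ on $S(\hat y)$.*

*Proof.* By Lemma 3, the functions $\phi_T,\psi_T$ are admissible and satisfy (a)–(c) and (g). Apply Theorem 1 and then Lemma 3(ii). ∎

For $S\equiv X$, conditions (e) and (f) are automatic, and Theorem 5 reduces to [10, Theorem 3].

We next determine when ordinary continuity of $S$ is enough. Here *continuous* means both upper and lower semi-continuous. The *radial cone* of $X$ at $x$ is $R_x=\bigcup_{t\ge0}t(X-x)$. We shall use the Josefson–Nissenzweig theorem [14, 18]: the dual of an infinite-dimensional Banach space contains a weak\* null sequence of functionals of norm one.

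**Theorem 6.** *Let $X$ be a nonempty closed convex subset of a Banach space $E$, with the norm topology, and let $F=E^*$. The following are equivalent:*

(i) *For every continuous compact constraint map $S$ and every quasimonotone pair $(T,h)$, some $\hat y$ solves $(T,h)$ on $S(\hat y)$.*

(ii) *For every such $S$ and every real function $\phi(x,y)$ on $X\times X$ that is concave and upper semi-continuous in $x$, lower semi-continuous in $y$, and nonpositive on the diagonal, there is $\hat y\in S(\hat y)$ with $\phi(\cdot,\hat y)\le0$ on $S(\hat y)$.*

(iii) *For every such $S$ and every $h\in\Gamma(X)$, some $\hat y\in S(\hat y)$ minimizes $h$ on $S(\hat y)$.*

(iv) *At each non-extreme point $x$ of $X$, $R_x$ is the sum of a closed linear subspace and a finitely generated convex cone.*

(v) *Every $g\in\Gamma(X)$ is continuous at each non-extreme point of $X$.*

*Proof.* (iv)⇒(v). Write $R_x=L+\operatorname{cone}\{v_1,\dots,v_k\}$. Given $g\in\Gamma(X)$ and $\varepsilon>0$, let $B=\{g\le g(x)+\varepsilon\}$. The gauge $p$ of $B-x$ is lower semi-continuous, sublinear, and finite on $R_x$. By Baire's theorem it is bounded on the unit ball of $L$. Applying $(*)$ in $E/L$, we can write each $v\in R_x$ as $l+\sum t_iv_i$, where $l\in L$, $t_i\ge0$, and $\|l\|+\sum t_i$ is at most a fixed multiple of $\|v\|$. Hence $p(v)\le\kappa'\|v\|$ on $R_x$ for a constant $\kappa'$. So $B$ is a neighborhood of $x$ in $X$, and $g$ is continuous at $x$.

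(v)⇒(i) and (ii). A point $y$ with $S(y)=\{y\}$ solves both problems, so assume there is none. Let $y$ be a fixed point, $x\in S(y)$, $g\in\Gamma(X)$, and $g(x)<0$. Choose $x'\in S(y)\setminus\{x\}$. For small $t>0$, the point $x_t=x+t(x'-x)\in S(y)$ is non-extreme and $g(x_t)<0$. By (v), $\{g<0\}$ is a neighborhood of $x_t$, so it meets $S(z)$ for all $z$ near $y$. Thus $S$ is finely lower semi-continuous at its fixed points. Now (i) follows from Theorem 4. Also, (ii) follows from Theorem 2 with $\psi=\phi$, since (A2) holds by concavity.

(i)⇒(iii) and (ii)⇒(iii). Take $T\equiv\{0\}$ and $\phi(x,y)=h(y)-h(x)$, respectively.

(iii)⇒(iv). We assume (iii) and proceed in five steps.

*Step 1. Let $x$ be non-extreme, and let $p:E\to[0,\infty]$ be lower semi-continuous, sublinear, and finite on $R_x$. Then there is no continuous path $c:[0,1]\to X-x$ with $c(0)=0$ and $p(c(t))\ge1$ for all $t>0$.*

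Suppose there is such a path, and translate so that $x=0$. Choose $v\ne0$ with $\pm2v\in X$ and $p(\pm v)<1/16$, and choose $\ell\in E^*$ with $\ell(v)=1$. Replacing $c(t)$ by $c(\varepsilon t)$, we may assume $|\ell(c(t))|\le1$. Define
$$I_t=\{\tfrac12c(t)+sv:|s|\le1\},\qquad\tau(y)=\min\{1,\max\{0,\ell(y)\}\},$$
$$S(y)=I_{\tau(y)},\qquad h=\max\{-\ell,\ 16p+\ell-4\}.$$
Then $I_t\subset X$, $S$ is a continuous compact constraint map, and $h\in\Gamma(X)$.

On $I_0$ we have $16p+\ell-4<-2$, so $h=-\ell$. The only minimizer on $I_0$ is $v$, and $\tau(v)=1$.

On $I_t$, $t>0$, we have $16p>7$ and $|\ell|\le3/2$, so $h=16p+\ell-4$. This is strictly increasing in $s$, because $16p(\pm v)<1=\ell(v)$. The only minimizer on $I_t$ is therefore $\frac12c(t)-v$, at which $\tau=0$.

Thus no $y$ minimizes $h$ on $I_{\tau(y)}$, contrary to (iii).

*Step 2. If $x$ is non-extreme, then $R_x+\mathbb Rz$ is closed for every $z\in R_x$.*

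First we show that $R_x$ is closed. Let $p$ be the gauge of $X-x$. It is lower semi-continuous and is finite exactly on $R_x$. Suppose $v_n\in R_x$ and $v_n\to v\notin R_x$. Let $v(t)$, $0<t\le1$, be the piecewise affine path with $v(1/n)=v_n$. Then $p(v(t))\to\infty$ as $t\to0$, and after discarding finitely many $v_n$ we may assume $p(v(t))>0$. The function $p(v(t))$ is continuous, since a finite lower semi-continuous convex function on a segment is continuous. The path $c(t)=v(t)/p(v(t))$, $c(0)=0$, contradicts Step 1.

Now let $0\ne z\in R_x$, and choose $\varepsilon>0$ with $x+2\varepsilon z\in X$. Then $x+\varepsilon z$ is non-extreme, so $R_x+\mathbb Rz=R_{x+\varepsilon z}$ is closed.

From now on, fix a non-extreme point $x$ and write $P=R_x$.

*Step 3. The cone $P$ lies in a closed subspace $Z$ in which it has an interior point $u$.*

For $u\in P$, let
$$L_u=\{v:u\pm tv\in P\text{ for some }t>0\}=(P+\mathbb Ru)\cap-(P+\mathbb Ru).$$
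By Step 2 this is a closed subspace. By Baire's theorem, $u$ is an interior point of $P\cap L_u$ in $L_u$. It therefore suffices to find $u$ with $P\subset L_u$.

If there is none, put $u_0=0$ and choose successively $z_n\in P\setminus L_{u_{n-1}}$ with $\|z_n\|\le2^{-n}$, setting $u_n=u_{n-1}+z_n$. Let $u=\lim u_n\in P$. Since $u\pm z_n\in P$, all $z_n$ and $u_n$ belong to $L_u$. For large $n$, then, $u_n$ is an interior point of $P\cap L_u$ in $L_u$. Hence $z_{n+1}\in L_u\subset L_{u_n}$, a contradiction.

*Step 4. The closed subspace $L=P\cap-P$ has finite codimension in $Z$.*

Suppose not. Since $u$ is interior to $P\ne Z$, the set
$$\Sigma=\{g\in Z^*:g\ge0\text{ on }P,\ g(u)=1\}$$
is nonempty, convex, and weak\* compact, and $P=\{z\in Z:g(z)\ge0\text{ for all }g\in\Sigma\}$. The continuous seminorm $|z|=\max_{g\in\Sigma}|g(z)|$ has kernel $L$, and $u+z\in P$ whenever $|z|\le1$.

Apply the Josefson–Nissenzweig theorem to the completion of $(Z/L,|\cdot|)$. We obtain $f_n\in Z^*$ and $v_n\in Z$ such that
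$$|f_n(z)|\le|z|,\quad f_n(z)\to0\quad(z\in Z),\qquad|v_n|\le1,\quad f_n(v_n)>\tfrac12.$$
Pass to a subsequence for which $|f_n(u)|<1/16$ and $|f_{n+1}(v_n)|<1/8$. By successively changing the signs of both $f_{n+1}$ and $v_{n+1}$ where necessary, arrange also that $f_n(v_{n+1})\ge0$.

By the separation theorem, $f_n$ belongs to the weak\* compact convex set $\operatorname{co}(\Sigma\cup-\Sigma)$. Write $f_n=\lambda_ng_n-(1-\lambda_n)g_n'$ with $g_n,g_n'\in\Sigma$ and $0\le\lambda_n\le1$. Put
$$g=\sum_{n\ge1}2^{-n-1}(g_n+g_n')\in\Sigma,\qquad\ell_n=f_n+f_{n+1}-\tfrac18g,\qquad z_n=u+v_n\in P.$$
Let $z\in P$. If $g(z)>0$, then $\ell_n(z)<0$ for large $n$. If $g(z)=0$, then all $g_n$ and $g_n'$ vanish at $z$, and so do all $\ell_n$. Thus
$$\text{for each }z\in P,\quad\ell_n(z)>0\text{ for only finitely many }n.\tag{$**$}$$
On the other hand, $g(z_n)\le2$, so
$$\ell_n(z_n)>-\tfrac18+\tfrac12-\tfrac18-\tfrac14=0,\qquad\ell_n(z_{n+1})>-\tfrac18+\tfrac12-\tfrac14>0.$$
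Multiply each $z_n$ by a positive number so that $z_n\in X-x$ and $\|z_n\|\le1/n$. Then multiply each $\ell_n$ by a positive number so that $\ell_n\ge1$ on $[z_n,z_{n+1}]$, and extend it to an element of $E^*$. Property $(**)$ is unaffected. Hence the lower semi-continuous sublinear function $p=\sup_n\max\{\ell_n,0\}$ is finite on $P$. The piecewise affine path with $c(1/n)=z_n$ and $c(0)=0$ contradicts Step 1.

*Step 5.* The image of $P$ in the finite-dimensional space $Z/L$ satisfies the hypothesis of Lemma 4, because the sets $P+\mathbb Rz$, $z\in P$, are closed and invariant under translation by $L$. The image is therefore finitely generated, which proves (iv). ∎

The link between (iv) and (v) is the Gale–Klee–Rockafellar theorem [12] and its converse. Ernst [11] proved this equivalence point by point for closed convex sets spanning a Banach space. What is new in Theorem 6 is the equivalence with (i)–(iii). The construction in Step 1 needs a convex function that stays away from its limiting value along a whole path, so a discontinuity along a sequence would not suffice for it.

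We finish with explicit counterexamples to [10, Theorem 6]. The first is elementary; Cubiotti [9] gave a counterexample to related assertions on implicit variational inequalities.

**Example 1.** Let $X=[0,1]$, $T\equiv\{1\}$, and $h=0$. Put $S(y)=\{1\}$ for $y<\frac12$, $S(\frac12)=[0,1]$, and $S(y)=\{0\}$ for $y>\frac12$. Then $S$ is a compact constraint map. Its only fixed point is $\frac12$, where the inequality fails for $x=0$.

**Example 2.** Let $X=\{(a,b,s)\in\mathbb R^3:a^2\le b\le1,\ |s|\le1\}$ and $h=0$. Let $q=(a^2/b)^2$ for $b>0$, and $q=0$ for $b=0$. Write $r^+=\max\{r,0\}$. Both $q$ and $g=-s+((q+s)^+)^2$ are convex on $X$. Define
$$T=\nabla g\quad(b>0),\qquad T(0,0,s)=(0,0,-1+2s^+).$$
Both $q$ and $\nabla q=(4a^3/b^2,-2a^4/b^3,0)$ tend to zero as the axis $a=b=0$ is approached along a segment in $X$. Hence $T$ is continuous on each segment and gives the derivative of $g$ along it. So $T$ is monotone.

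Take the Lipschitz map $S(a,b,s)=\{(s^+,(s^+)^2)\}\times[-1,1]$. Its fixed points are the points $(s^+,(s^+)^2,s)$. If $s\le0$, the third coordinate of $T$ at this point is $-1$, and the inequality fails for $x=(0,0,1)$. If $s>0$, that coordinate is $1+2s$, and the inequality fails for $x=(s,s^2,-1)$. Thus there is no solution.

*Remark 1.* Condition (iv) holds for polyhedra, for all closed convex sets in the plane, and for the closed unit balls of $c_0$ and of strictly convex Banach spaces. It fails for a solid circular cylinder in $\mathbb R^3$. It also fails for every infinite-dimensional norm-compact convex set, since a $\sigma$-compact Banach space is finite-dimensional.

*Remark 2.* Shih and Tan [19, Theorems 1 and 2] take $X$ compact and $T$ monotone, and assume either an open interacting set or lower semi-continuity of $S$ together with strong lower semi-continuity of $T$. The finite-dimensional results in [1, 2] use constraint sets with interior points or a joint limit condition. In [7, Corollary 4.1] the set $\{\phi_T\le0\}$ must be closed, and in [8, Theorem 4.1] the feasible points violating the inequality must vary lower semi-continuously. Theorem 4 makes none of these assumptions, and its added hypothesis does not involve $T$ or $h$.

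For instance, on the plane set $\{a^2\le b\le1\}$, let $h=0$ and $T=\nabla q+(0,1)$, with $T(0,0)=(0,1)$. This monotone operator is unbounded near the origin. The set $\{\phi_T\le0\}$ is not closed, as one sees from $x=(t,t^2)$, $t\to0^+$, and $y=(0,1)$. Nevertheless, Theorem 6 gives a solution for every continuous compact constraint map. We do not claim to include all the operators treated in those papers, or the bounded Brezis pseudomonotone operators of [15].

*Remark 3.* Fine lower semi-continuity is not necessary for an individual problem to have a solution, as the case $T\equiv\{0\}$, $h=0$ shows. Its sharpness is the one expressed by Theorems 3 and 6.
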